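# Fitting a single-index model when every block of a massive dataset has its own link

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A dataset of size $n$ consists of $M$ independent blocks of size $\tilde n$. The blocks share the index of a single-index model, but each has its own unknown link and covariate density. We assume a fixed dimension, nondegenerate links of known Hölder smoothness $\alpha>1$, and densities of known smoothness $\beta>0$ that are bounded below on a cube. The errors are restricted only by conditional moments. Put $s=\alpha+\beta$ and $\sigma=\min(s,1+2\beta)$.

We prove that four observations per block are necessary and sufficient for uniformly consistent estimation of the index. For every fixed $\tilde n\ge4$, the minimax rate is $M^{-\sigma/(2\sigma+1)}$. If $\alpha\le\beta+1$, it is $n^{-1/2}+(n\tilde n)^{-s/(2s+1)}$ for all $\tilde n\ge4$ and all $M$. These rates are attained by a divide-and-conquer method that visits each block once. For all $\alpha>1$ and $\beta>0$, uniformly root-$n$ estimation is possible if and only if $M=O(n^{1-1/(2s)})$. The usual asymptotically linear expansion is uniformly attainable if and only if $M=o(n^{1-1/(2s)})$.

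**KEYWORDS** Single-index model; divide-and-conquer method; heterogeneous blocks; incidental parameters; minimax rate

## 1. Introduction

In a single-index model, the mean of a response depends on $p\ge2$ covariates through one linear combination. Massive datasets usually come from many sources, and the same combination may act differently at each source. We therefore consider independent blocks $S_1,\dots,S_M$, each containing $\tilde n=n/M$ i.i.d. observations, with

$$Y_i=g_m(X_i^\top\gamma_{01})+\varepsilon_i,\qquad E(\varepsilon_i\mid X_i)=0,\qquad X_i\sim q_m,\qquad i\in S_m. \tag{1}$$

The target is $\gamma_0\in\mathbb R^{p-1}$, where $\gamma_{01}=(1,\gamma_0^\top)^\top$. The links $g_m$ and densities $q_m$ are unknown and unrelated across blocks.

A central question for divide-and-conquer methods is how large $M$ may be. Jiang and Peng (2023), motivated by sensor networks, proposed an iterative method intended to remove the restriction on $M$ that averaging imposes. Their method pools kernel sums across blocks to estimate one common link. Sensors, however, have their own calibration curves and surroundings. In model (1) there is no common link to pool, and every new block brings two new unknown functions. This is the incidental parameter problem of Neyman and Scott (1948) with infinite-dimensional incidental parameters. We ask which restrictions on $M$ then hold for every method, even one with access to all the data.

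The closest earlier work falls into two groups. The first uses large blocks. Chen et al. (2013) established asymptotic normality for single-index panels with heterogeneous links when the number and size of the blocks both diverge. Li et al. (2026) studied distributed dimension reduction with a link fitted by smoothing on each node.

The second group allows blocks of fixed size but requires monotonicity in a common direction; see Manski (1987) and Abrevaya (2000). Chamberlain (2010) showed that the information in two-period binary panels vanishes outside the logistic case. For binary response under a median restriction, Horowitz (1993) obtained optimal rates slower than root-$n$, and Chen et al. (2022) developed distributed methods. To our knowledge, the smallest usable block size, the minimax rate and the largest admissible $M$ have not been determined for model (1).

This paper gives three results.

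1. With three observations per block, two orthogonal index vectors can be indistinguishable, even if every link is analytic and strictly monotone. Four observations suffice, without monotonicity.
2. We find the minimax rate, up to constants, for every fixed block size $\tilde n\ge4$. We also find it for all $\tilde n\ge4$ simultaneously when the densities are at least as smooth as the derivatives of the links. At a fixed block size, further smoothness of the links does not improve the rate.
3. We find necessary and sufficient conditions on $M$ for root-$n$ estimation and for the usual first-order expansion.

Section 2 presents the method and the theorems. Section 3 gives two examples, and Section 4 states the limits of the results. All proofs are in the Appendix.

## 2. Methodology and main results

Write $x=(x_1,z^\top)^\top$, $u_t(x)=x_1+t^\top z$ and $f_m=g_m\circ u_{\gamma_0}$, and let $Z_i$ be the $z$-part of $X_i$. Let $e_1$ be the first unit vector in any dimension. Put

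$$\Theta=[-\tfrac12,\tfrac12]^p,\qquad \Gamma=[-2,2]^{p-1},\qquad s=\alpha+\beta,\qquad \sigma=\min(\alpha+\beta,\,1+2\beta),$$

where $\alpha>1$ and $\beta>0$ are the smoothness indices of the links and the densities.

### 2.1. Iterative divide-and-conquer method

Two observations from one block with equal index values have equal means, whatever the link. This is the principle of pairwise differencing (Ahn et al., 2018). Differences cannot simply be added over blocks, because slopes of opposite signs may cancel. We use a second pair of observations to supply the sign.

Let $K$ be a bounded even kernel on $[-1,1]$ with $\int K=1$ and $\int y^lK(y)\,dy=0$ for $1\le l\le s$. Set $K_h=K(\cdot/h)/h$. Let $\varphi$ be a smooth probability density supported in $[-1,1]$, and write $\varphi_\eta(v)=\prod_k\eta^{-1}\varphi(v_k/\eta)$ in any dimension. Let $0\le\chi\le1$ be smooth, with compact support in the interior of $\Theta$.

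Take disjoint subsets $I_1,\dots,I_4$ of $S_m$, each of size $n'=\lfloor\tilde n/4\rfloor$. Define

$$\hat D_m(x)=\frac1{\eta n'^2}\sum_{k\in I_3}\sum_{l\in I_4}(Y_k-Y_l)\,\varphi_\eta(X_k-x-\eta e_1)\,\varphi_\eta(X_l-x), \tag{2}$$

$$\hat\Psi_m(t)=-\frac1{n'^2}\sum_{i\in I_1}\sum_{j\in I_2}\chi(X_i)\hat D_m(X_i)(Y_i-Y_j)\,K_h\{u_t(X_i-X_j)\}\,\nabla\varphi_\eta(Z_i-Z_j). \tag{3}$$

The bandwidth $\eta$ is a small constant, and $\hat D_m$ need not be consistent. What matters is that its mean is close to $q_m^2\partial_1f_m$. The mean of (3) is then close to

$$\Big\{\int\chi\,q_m^4(\partial_1f_m)^2\Big\}(\gamma_0-t),$$

which points towards $\gamma_0$ from every $t\in\Gamma$. No initial estimator is needed. We apply the recursion of Robbins and Monro (1951),

$$t_m=\Pi_\Gamma\{t_{m-1}+(\kappa/m)\hat\Psi_m(t_{m-1})\},\qquad t_0=0, \tag{4}$$

where $\Pi_\Gamma$ is the projection onto $\Gamma$ and $\kappa$ is a constant.

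### 2.2. Optimal rate of convergence

The norm $\|\cdot\|_{C^a}$ is the maximum of the sup norms of the derivatives of order less than $a$ and the Hölder constants, with exponent $a-\lceil a\rceil+1$, of those of order $\lceil a\rceil-1$. Fix $L\ge L_0(p,\alpha,\beta)$, with $L_0$ sufficiently large. We impose the following conditions on every block.

- **(C1)** $q_m$ is a density on $\Theta$, with $q_m\ge1/L$ and $\|q_m\|_{C^\beta}\le L$.
- **(C2)** $\gamma_0\in\Gamma$ and $\|g_m\|_{C^\alpha[-p,p]}\le L$.
- **(C3)** $E(\varepsilon\mid X)=0$ and $E(\varepsilon^4\mid X)\le L$.
- **(C4)** $\int_\Theta g_m'(x^\top\gamma_{01})^2\,dx\ge1/L$.

**Remark 2.1.** Condition (C4) excludes flat links but does not require monotonicity. Condition (C3) allows heteroscedastic errors and binary responses. No distribution is assumed for the pairs $(g_m,q_m)$ across blocks.

Define the minimax risk

$$R(\tilde n,M)=\inf_{\hat\gamma}\sup\big(E\|\hat\gamma-\gamma_0\|^2\big)^{1/2}.$$

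The infimum is over all estimators based on the entire dataset. The supremum is over all distributions satisfying (1) and (C1)–(C4), and "uniformly" always refers to this class.

**Theorem 2.1.** *If $\tilde n\le3$, then $R(\tilde n,M)\ge1$ for every $M$. This remains true if the responses are binary, the densities are polynomials, and each link is analytic and strictly monotone in an unknown direction.*

**Theorem 2.2.** *Let $\alpha>1$ and $\beta>0$.*

*(i) There are $c,C>0$, depending only on $(p,\alpha,\beta,L)$, such that for all $\tilde n\ge4$ and $M\ge1$,*

$$c\big\{n^{-1/2}+(n\tilde n)^{-s/(2s+1)}\big\}\le R(\tilde n,M)\le C\big\{n^{-1/2}+(n\tilde n)^{-\sigma/(2\sigma+1)}\big\}. \tag{5}$$

*The algorithm of Section 2.4 attains the upper bound. The two bounds have the same order if $\alpha\le\beta+1$.*

*(ii) For every fixed $\tilde n\ge4$, with no relation imposed between $\alpha$ and $\beta$,*

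$$R(\tilde n,M)\asymp M^{-\sigma/(2\sigma+1)},$$

*where the constants may also depend on $\tilde n$.*

*(iii) If the class is restricted to nondecreasing links, then (i) and (ii) hold for $\tilde n\ge2$.*

**Remark 2.2.** The two terms in $\sigma$ come from different obstructions. The term $\alpha+\beta$ arises when a link and a density oscillate together. Its lower bound adapts the random-sign construction of Robins et al. (2009). The term $1+2\beta$ arises even for polynomial links of degree less than $\tilde n$. For this term we separate convex hulls of distributions, in the spirit of Donoho and Liu (1991) and Polyanskiy and Wu (2019). The main step is inequality (A10), which shows that any separating statistic is nearly insensitive to the index.

### 2.3. Asymptotic normality and the number of blocks

Let $U=X^\top\gamma_{01}$ and let $E_m$ denote expectation in block $m$. Put

$$\rho_m(X)=g_m'(U)\{Z-E_m(Z\mid U)\},$$

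$$\Sigma=\frac1M\sum_mE_m(\rho_m\rho_m^\top),\qquad \Omega=\frac1M\sum_mE_m(\rho_m\rho_m^\top\varepsilon^2).$$

The benchmark is the expansion

$$\sqrt n(\hat\gamma-\gamma_0)=\Sigma^{-1}n^{-1/2}\sum_{m=1}^M\sum_{i\in S_m}\rho_m(X_i)\varepsilon_i+o_p(1). \tag{6}$$

For $M=1$ this is the expansion of semiparametric least squares (Ichimura, 1993), which is efficient under a constant error variance (Newey and Stoker, 1993). If $\Sigma$ and $\Omega$ converge, (6) and Lyapunov's theorem give a centred normal limit with covariance $\lim\Sigma^{-1}\Omega\Sigma^{-1}$.

**Theorem 2.3.** *Let $\alpha>1$ and $\beta>0$, and consider any sequence $(\tilde n,M)$ with $n\to\infty$.*

*(i) An estimator with $\sqrt n(\hat\gamma-\gamma_0)=O_p(1)$ uniformly exists if and only if $M=O(n^{1-1/(2s)})$.*

*(ii) An estimator satisfying (6) uniformly exists if and only if $M=o(n^{1-1/(2s)})$.*

The thresholds involve $s$ even when $\sigma<s$. The estimator that attains them runs (4) on a small fraction of the blocks, and then aggregates one vector and one matrix from each remaining block. It is constructed in the Appendix. Its ingredients are weighted average derivatives (Newey and Stoker, 1993), windows that are narrow along a pilot index (Hristache et al., 2001), and higher-order bias corrections of the type introduced by Robins et al. (2008).

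### 2.4. Algorithm

The choices of $\chi$, $\eta$ and $\kappa$ depend only on $(p,\alpha,\beta,L)$ and are specified in the proof of Theorem 2.2.

**Step 1.** If $\tilde n>\sqrt n$, cut each block into pieces of size $\max\{4,\lfloor n^{(1+1/\sigma)/4}\rfloor\}$. Discard the remainders and treat the pieces as blocks.

**Step 2.** Set $h=(n\tilde n)^{-1/(2\sigma+1)}$ and $t_0=0$.

**Step 3.** For $m=1,\dots,M$, block $m$ computes (2)–(4) and passes the $p-1$ numbers $t_m$ to the next block.

**Step 4.** Return $\hat\gamma=t_M$.

For nondecreasing links, set $\hat D_m\equiv1$ and use two subsets of size $\lfloor\tilde n/2\rfloor$.

## 3. Examples

### 3.1. Example 1: three observations per block

Put $u=x_1+x_2$, $\bar u=x_1-x_2$ and $\delta=1/(6p)$. Independently for each block, draw independent fair signs $\omega_0,\dots,\omega_3$ and, with equal probability, one of the following two types.

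| Type | $\xi$ | $\xi'$ | $\bar\xi$ | $a$ |
|---|---|---|---|---|
| I | $\delta(2\omega_1+\omega_2)$ | $2\delta\omega_1$ | $\delta\omega_3$ | $\sqrt5/10$ |
| II | $\delta\omega_3$ | $0$ | $\delta(2\omega_1+\omega_2)$ | $\sqrt3/10$ |

Let $X$ have density $q$, and let $Y\in\{-1,1\}$ have conditional mean $g(u)$, where

$$q(x)=(1+\xi u)(1+\bar\xi\bar u),\qquad g(u)=\omega_0\,a\,\frac{1+\xi'u}{1+\xi u}. \tag{7}$$

Since $|\xi-\xi'|=\delta$, the regression function in every block is strictly monotone in $x_1+x_2$. Nevertheless, the Appendix shows that the law of three observations is unchanged when $x_2$ is replaced by $-x_2$. No number of such blocks can distinguish the index $x_1+x_2$ from $x_1-x_2$.

### 3.2. Example 2: Lipschitz densities

Take $\alpha=2$ and $\beta=1$. For all $\tilde n\ge4$, the minimax rate is $n^{-1/2}+(n\tilde n)^{-3/7}$. Root-$n$ estimation is possible exactly when $M=O(n^{5/6})$, and (6) is attainable exactly when $M=o(n^{5/6})$.

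With $M=n/4$ the rate is $n^{-3/7}$, and smoother links do not improve it. With $M=n/3$ there is no uniformly consistent estimator.

## 4. Final remarks

When both the link and the design vary across blocks, the restriction on the number of blocks belongs to the statistical problem, and no amount of iteration removes it.

The exact rate is not determined here in one region: $\alpha>\beta+1$ with $\tilde n\to\infty$ and $\tilde n=o(n^{1/(2s)})$. There we have the bounds (5), which rule out the root-$n$ rate. Our estimators use the constants of the class. The lower bounds use binary responses, so they do not cover the smaller model in which the errors are independent of the covariates.

## Appendix

Constants depend only on $(p,\alpha,\beta,L)$ unless stated otherwise. The first lemma is a three-factor version of the fact that smoothness adds under convolution, as used by Giné and Nickl (2008).

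**Lemma A.1.** *Let $\phi_1,\phi_2,\phi_3$ be supported in $[-1,1]$, with $\|\phi_i\|_{C^{s_i}(\mathbb R)}\le1$ and $s_i>0$. Put $s_*=\min_{i\ne j}(s_i+s_j)$. For $0\le\vartheta\le1$, let*

$$\Phi(y)=\int\phi_1(x)\phi_2(x-y)\phi_3(x-\vartheta y)\,dx.$$

*If a signed measure $\nu$ on $[-h,h]$ annihilates all polynomials of degree at most $s_*$, then $|\int\Phi\,d\nu|\le C\|\nu\|_{\rm TV}h^{s_*}$, where $C$ depends only on the $s_i$.*

**Proof.** Take the Littlewood–Paley decomposition $\phi_i=\sum_{k\ge0}\phi_{ik}$ (Triebel, 1983). The spectrum of $\phi_{ik}$ lies in $2^{k-1}\le|\omega|\le2^{k+1}$, or in $|\omega|\le2$ if $k=0$, and $\|\phi_{ik}\|_{L^3}\le C2^{-ks_i}$.

A term with indices $(k_1,k_2,k_3)$ integrates to zero unless its two largest indices differ by at most three. Let $\Phi_k$ collect the terms with largest index $k$. The sum over the smallest index converges, so the inequalities of Hölder and Bernstein give $\|\Phi_k^{(l)}\|_\infty\le C_l2^{k(l-s_*)}$. With $r=\lfloor s_*\rfloor+1$, Taylor's formula yields

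$$\Big|\int\Phi_k\,d\nu\Big|\le C\|\nu\|_{\rm TV}\,2^{-ks_*}\min\{1,(2^kh)^r\}.$$

Summing over $k$ proves the lemma. ∎

In all lower bounds $Y\in\{-1,1\}$. One observation then has density $q(x)\{1+yf(x)\}$ relative to the uniform law on $\Theta\times\{-1,1\}$. We draw the pairs $(g_m,q_m)$ independently from a prior and bound the maximal risk below by the Bayes risk. We use the fact that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$, where KL is the Kullback–Leibler divergence (Tsybakov, 2009, Lemma 2.6).

### Proof of Theorem 2.1

Use the prior of Section 3.1, for which $\gamma_0=e_1$. The functions $u$, $\bar u$ and $u\bar u$ integrate to zero on $\Theta$, so $q$ is a density. We have $|g(u)|<1/2$ on $\Theta$, and

$$g'(t)=\omega_0a(\xi'-\xi)/(1+\xi t)^2,\qquad |\xi t|\le1/2\ \text{ for }|t|\le p.$$

Thus (C1)–(C4) hold for large $L_0$.

Put $r=qf=\omega_0a(1+\xi'u)(1+\bar\xi\bar u)$, and use subscripts for evaluation at three design points. Terms odd in $r$ vanish on averaging over $\omega_0$. The mixed density of three observations is therefore

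$$E(q_1q_2q_3)+y_1y_2E(r_1r_2q_3)+y_1y_3E(r_1q_2r_3)+y_2y_3E(q_1r_2r_3).$$

The reflection $x_2\mapsto-x_2$ exchanges $u$ and $\bar u$. The first term is invariant under it because $(\xi,\bar\xi)$ is exchangeable.

Given the type, $\xi'$ and $\bar\xi$, the mean of $\xi$ is $\xi'$. Hence each of the other three expectations equals

$$E\Big\{a^2\prod_{i=1}^3(1+\xi'u_i)(1+\bar\xi\bar u_i)\Big\}.$$

Given the type, $\xi'$ and $\bar\xi$ are independent and symmetric. With $P=\delta^2\sum_{i<j}u_iu_j$ and $\bar P=\delta^2\sum_{i<j}\bar u_i\bar u_j$, the last display equals

$$\frac{5(1+4P)(1+\bar P)+3(1+5\bar P)}{200}=\frac{8+20(P+\bar P+P\bar P)}{200}.$$

This is also invariant. The reflected prior, which has $\gamma_0=-e_1$, thus gives the same law of the data when $\tilde n\le3$. Finally, $\|\hat\gamma-e_1\|^2+\|\hat\gamma+e_1\|^2\ge2$. ∎

### Proof of Theorem 2.2

**Part 1: the upper bound.** Since $\Gamma$ is bounded, we may assume that $n$ is large. Because $\sigma>1$, the exponent $(1+1/\sigma)/4$ lies strictly between $1/(2\sigma)$ and $1/2$. When Step 1 of the algorithm applies, it discards $o(n)$ observations, and the right side of (5) for the new blocks is $O(n^{-1/2})$. We may therefore assume $\tilde n\le\sqrt n$.

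Fix a block and drop its subscript. Choose $\chi$ with $\int_\Theta(1-\chi)\le1/(2L^3)$, so that $\int\chi(\partial_1f)^2\ge1/(2L)$. Take $\eta$ much smaller than the distance from the support of $\chi$ to the boundary of $\Theta$, and $n$ so large that $h\le\eta$. Let $\iota=\min(\alpha-1,\beta,1)$.

The function $D=E\hat D$ is smooth, with derivative bounds depending on $\eta$. A first-order expansion of $f$ in (2) gives, on the support of $\chi$,

$$D=q^2\partial_1f+O(\eta^\iota). \tag{A1}$$

In the expectation of (3), write the two design points as $x$ and $x'=x-(y-t^\top\zeta,\zeta^\top)^\top$. Then $u_t(x-x')=y$. With $u=u_{\gamma_0}(x)$ and $e=\gamma_0-t$,

$$f(x)-f(x')=y\int_0^1g'(u-\vartheta y)\,d\vartheta+\zeta^\top e\int_0^1g'(u-y-\vartheta\zeta^\top e)\,d\vartheta.$$

The two terms give $E\hat\Psi(t)=b(t)+A(t)e$.

To bound $b(t)$, fix $z,\zeta,\vartheta$ and apply Lemma A.1 in the variable $x_1$. The three factors are $\chi Dq$, a translate of $q$, and a translate of $g'$. The last two can be multiplied by smooth cutoffs without changing the integral. Their smoothness indices are $\beta,\beta,\alpha-1$, so $s_*=\sigma-1$. The measure $yK_h(y)\,dy$ has total variation $O(h)$ and the required vanishing moments. Thus $\|b(t)\|\le C_\eta h^\sigma$.

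For $A(t)$, use (A1), the identity $-\int\nabla\varphi_\eta(\zeta)\zeta^\top d\zeta=I$, and the bound $\int\|\nabla\varphi_\eta(\zeta)\|\|\zeta\|\,d\zeta\le C$. Uniformly in $t\in\Gamma$,

$$A(t)=\Big\{\int\chi q^4(\partial_1f)^2\Big\}I+O(\eta^\iota).$$

Fix $\eta$ small enough that, for some $c_1>0$ and all $v$,

$$v^\top A(t)v\ge c_1\|v\|^2,\qquad \|A(t)\|\le C,\qquad \|b(t)\|\le Ch^\sigma. \tag{A2}$$

Expression (3) is a four-sample U-statistic. Its Hoeffding component indexed by a nonempty set $B\subset\{1,2,3,4\}$ has variance at most $n'^{-|B|}$ times the second moment of the conditional mean of the summand given the arguments in $B$. That moment is $O(1/h)$ if $\{1,2\}\subset B$. Otherwise it is $O(1)$, because $K_h$ is integrated out. Hence

$$\operatorname{tr}\operatorname{Var}\hat\Psi(t)\le Cv_n,\qquad v_n=\tilde n^{-1}+(\tilde n^2h)^{-1}. \tag{A3}$$

Set $\kappa=4/c_1$ and $\mathcal E_m=E\|t_m-\gamma_0\|^2$. Block $m$ is independent of $t_{m-1}$, and projection does not increase the distance to $\gamma_0$. Expanding the square in (4), and using (A2), (A3) and $2\|e\|\|b\|\le c_1\|e\|^2+\|b\|^2/c_1$, gives

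$$\mathcal E_m\le\Big(1-\frac4m+\frac C{m^2}\Big)\mathcal E_{m-1}+\frac{Ch^{2\sigma}}m+\frac{Cv_n}{m^2}.$$

For $m$ beyond a constant, the first factor is at most $1-3/m\le(m-1)^3/m^3$. Multiplying by $m^3$ and summing,

$$\mathcal E_M\le C\{M^{-3}+h^{2\sigma}+n^{-1}+(n\tilde nh)^{-1}\}.$$

Since $M\ge\sqrt n$, the choice of $h$ proves the upper bounds in (i) and (ii).

For nondecreasing links and $\hat D\equiv1$, the scalar in $A(t)$ becomes $\int\chi q^2\partial_1f\ge L^{-3}\int\chi(\partial_1f)^2$. The rest of the argument is unchanged.

**Part 2: the lower bound in (5).** Take uniform designs, $g(t)=t/4$, and $\gamma_0\in\{0,n^{-1/2}e_1\}$. The divergence is bounded, which gives the term $n^{-1/2}$.

For the other term, let $N\ge2$ be an integer. Choose $\psi\in C_c^\infty(-1,1)$ with $\sum_{k\in\mathbb Z}\psi^2(\cdot-k)=1$. With independent fair signs $\omega_0,\dots,\omega_{N-1}$, put

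$$\xi(t)=\sum_{k\in\mathbb Z}\omega_{k\bmod N}\,\psi(Nt-k).$$

Then $\xi$ has period one, $E\xi(t)=0$ and $E\xi(t)^2=1$. Let $\tilde\xi$ be an independent copy. For a small constant $c_2$, set

$$a=c_2N^{-\beta},\qquad b=c_2N^{-\alpha},\qquad \theta=4ab.$$

Under both hypotheses take $q(x)=1+ax_2\xi(x_1+\theta x_2)$, which integrates to one by periodicity. The hypotheses are

$$H_0:\ \gamma_0=0,\ \ g(t)=t/4-b\tilde\xi(t);\qquad H_1:\ \gamma_0=\theta e_1,\ \ g(t)=t/4-b\xi(t).$$

For small $c_2$, conditions (C1)–(C4) hold, with $1/2\le q\le3/2$, $|f|\le1/2$, $1/8\le g'\le1$ and $\theta\le1/N$.

The design of a block has the same law under both hypotheses. Join two design points if their first coordinates are within $3/N$ modulo one, and call the connected components clusters. Distinct clusters involve disjoint sets of signs. Given the design, their responses are therefore independent under each hypothesis.

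For a cluster of one point, the mixed density under $H_1$ is

$$1+y(x_1/4+\theta x_2/4-abx_2)=1+yx_1/4,$$

which is also its value under $H_0$.

For a cluster of $r\ge2$ points, put $Q=\prod_iq(x_i)$ and $G_t=\prod_i\{1+y_ig(x_{i1}+tx_{i2})\}$, with $g$ as in $H_1$. The two mixed densities are $EQ\cdot EG_0$ and $E(QG_\theta)$, and both are at least $4^{-r}$. The variables $Q$ and $G_\theta$ lie within $C^ra$ and $C^rb$ of nonrandom numbers, and $|G_\theta-G_0|\le C^r\theta$. The two densities thus differ by at most $C^r\theta$. After enlarging $C$, the conditional divergence for this cluster is at most $C^r\theta^2$.

The points of a cluster can be listed so that consecutive points are joined. Conditioning on the signs shows that the expected number of clusters of size $r$ in a block is at most $\tilde n^r(9/N)^{r-1}$. If $N\ge C_2\tilde n$ with $C_2$ large, the divergence for the entire dataset satisfies

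$$\mathrm{KL}\le M\theta^2\sum_{r\ge2}C^r\tilde n^r(9/N)^{r-1}\le Cn\tilde n\theta^2/N. \tag{A4}$$

Let $N_0=(n\tilde n)^{1/(2s+1)}$. If $N_0\ge\tilde n$, take $N=\lceil C_2N_0\rceil$. Then (A4) is bounded and $\theta\asymp N_0^{-s}$, as required. If $N_0<\tilde n$, then $N_0^{-2s}=N_0/(n\tilde n)<1/n$, and the first term suffices.

**Part 3: the lower bound for fixed $\tilde n$.** Put $\varsigma=1+2\beta$. In view of Part 2, it remains to prove $R\ge cM^{-\varsigma/(2\varsigma+1)}$. In this part $\tilde n\ge2$ is fixed, and constants may depend on it.

*Separation.* Let $\mathcal Q$ be the set of densities with $\|q-1\|_{C^\beta}\le1/2$. Let $\mathcal G$ consist of the links

$$g(t)=t/4+\sum_{k=0}^{\tilde n-1}a_kt^k,\qquad |a_k|\le a_*,$$

where $a_*>0$ is so small that the sum has $C^\alpha[-p,p]$ norm at most $1/8$. For $\gamma_0=\theta e_1$ with $0\le\theta\le1$, conditions (C1)–(C4) hold, and a block has density

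$$\ell_{q,g,\theta}=\prod_{i=1}^{\tilde n}q(x_i)\{1+y_ig(u_i+\theta x_{i2})\}\ge4^{-\tilde n},\qquad u_i=x_{i1}.$$

Let $\mathcal M_\theta$ be the convex hull of these densities over $\mathcal Q\times\mathcal G$. Let $\delta$ be the $L^2$ distance between $\mathcal M_0$ and $\mathcal M_\theta$. We claim that

$$\delta\le C\theta^{1+1/(2\varsigma)}. \tag{A5}$$

Suppose $\delta>0$. Normalize the element of least norm in the closure of $\mathcal M_\theta-\mathcal M_0$, and subtract the supremum of its inner products with $\mathcal M_0$. This gives a function $T$, symmetric in the observations, such that $\|T\|_2\le C$ and

$$\langle T,\ell_{q,g,0}\rangle\le0,\qquad \langle T,\ell_{q,g,\theta}\rangle\ge\delta\qquad\text{for all }q,g.$$

Define

$$B_0=\sup_{q,g}|\langle T,\ell_{q,g,0}\rangle|,\qquad B_1=\sup_{q,g}\big|\langle T,\partial_t\ell_{q,g,t}|_{t=0}\rangle\big|.$$

Subtracting the two inequalities and applying Taylor's formula gives

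$$\delta+B_0\le\theta B_1+C\theta^2. \tag{A6}$$

We now bound $B_1$ in terms of $B_0$.

*Varying the design.* Put

$$F_g(x)=2^{-\tilde n}\sum_yT(x,y)\prod_i\{1+y_ig(u_i)\},\qquad P(v)=\int F_g\prod_iv(x_i)\,dx.$$

If $\|v-1\|_{C^\beta}\le1/5$, then $v/\int v\in\mathcal Q$, so $|P(v)|\le CB_0$. For independent fair signs $\omega_i$, the symmetry of $F_g$ gives

$$E\Big\{\prod_i\omega_i\cdot P\Big(1+\epsilon\sum_i\omega_iv_i\Big)\Big\}=\tilde n!\,\epsilon^{\tilde n}\int F_g\prod_iv_i(x_i)\,dx.$$

Taking $v_i$ of unit norm and $\epsilon=1/(5\tilde n)$, we find that $F=F_g$ satisfies

$$\Big|\int F\prod_iv_i(x_i)\,dx\Big|\le CB_0\prod_i\|v_i\|_{C^\beta} \tag{A7}$$

for all real $v_i$, and hence for all complex $v_i$.

*Varying the link.* For $F=F_g$, the integral in (A7) is a polynomial of degree at most $\tilde n$ in $(a_k)$. By equivalence of norms on such polynomials, (A7) also holds for

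$$\frac{\partial F_g}{\partial a_k}=\sum_lu_l^k\tau_l,\qquad \tau_l=2^{-\tilde n}\sum_yT\,y_l\prod_{j\ne l}\{1+y_jg(u_j)\}.$$

Here $\|\tau_l\|_2\le C$. Property (A7) is preserved, up to a constant, under multiplication by a fixed polynomial in $u_1,\dots,u_{\tilde n}$. Multiply $\partial F_g/\partial a_k$ by the coefficient of $t^k$ in $\prod_{j\ne i}(t-u_j)$ and sum over $k$. All terms with $l\ne i$ cancel. Therefore

$$\text{(A7) holds for }F=\tau_i\prod_{j\ne i}(u_i-u_j). \tag{A8}$$

*Dividing by the differences.* The derivative in the definition of $B_1$ equals

$$\sum_i\int\tau_i\,x_{i2}\,g'(u_i)\prod_jq(x_j)\,dx.$$

By symmetry it suffices to bound $\int\tau_1\prod_jv_j(x_j)\,dx$ when $\|v_j\|_{C^\beta}\le C$.

Choose a smooth $\phi\ge0$, supported in $1/2\le|t|\le2$, with $\sum_{k\ge0}\phi(2^kt)=1$ for $0<|t|\le1$. For nonnegative integers $k=(k_2,\dots,k_{\tilde n})$, put $|k|=\sum_jk_j$, $k^*=\max_jk_j$ and

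$$J_k=\int\tau_1\prod_{j\ge2}\phi\{2^{k_j}(u_1-u_j)\}\prod_jv_j(x_j)\,dx.$$

The integral to be bounded is $\sum_kJ_k$. The integrand of $J_k$ is supported on a set of measure $O(2^{-|k|})$, so $|J_k|\le C2^{-|k|/2}$ by Cauchy–Schwarz.

For a second bound, write $\phi(t)/t=\int e^{\mathrm i\omega t}\pi(\omega)\,d\omega$, where $\pi$ is a Schwartz function. Then

$$\prod_{j\ge2}\phi\{2^{k_j}(u_1-u_j)\}=2^{|k|}\prod_{j\ge2}(u_1-u_j)\int\prod_{j\ge2}e^{\mathrm i2^{k_j}\omega_j(u_1-u_j)}\pi(\omega_j)\,d\omega.$$

For fixed $\omega$, the exponential is a product of functions of single observations. Its factor in $u_j$, $j\ge2$, has $C^\beta$ norm at most $C2^{\beta k_j}(1+|\omega_j|)^\beta$. Its factor in $u_1$ has norm at most $C2^{\beta k^*}(1+\|\omega\|_1)^\beta$. Apply (A8) and integrate over $\omega$. Combining the two bounds,

$$|J_k|\le C\min\big\{2^{-|k|/2},\ B_0\,2^{\varsigma|k|-\beta(|k|-k^*)}\big\}. \tag{A9}$$

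For any $b\ge0$, splitting at the point where the two terms cross gives

$$\sum_{l\in\mathbb Z}\min(2^{-l/2},b2^{\varsigma l})\le Cb^{1/(2\varsigma+1)}.$$

Sum (A9) first over the largest coordinate of $k$, holding the others fixed with total $k'$. The result is at most $C(B_02^{-\beta k'})^{1/(2\varsigma+1)}$. Since $\beta>0$, this is summable over the other coordinates. Thus

$$B_1\le CB_0^{1/(2\varsigma+1)}. \tag{A10}$$

By (A6) and (A10), the number $w=\delta+B_0$ satisfies $w\le C\theta w^{1/(2\varsigma+1)}+C\theta^2$. This proves (A5).

The densities are bounded below. By (A5), some members of $\mathcal M_0$ and $\mathcal M_\theta$ therefore have divergence at most $C\theta^{2+1/\varsigma}$. Use their mixing distributions as priors, and take $\theta=M^{-\varsigma/(2\varsigma+1)}$. The divergence for all $M$ blocks is bounded, which proves (ii).

All links in Parts 2 and 3 are increasing, and both parts allow $\tilde n\ge2$. This completes (iii). ∎

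### Proof of Theorem 2.3

The two conditions on $M$ say that $\tilde n/n^{1/(2s)}$ is bounded away from zero, or tends to infinity, respectively.

Let $\mathcal T$ be the set of pairs $(q,f)$, with $f=g\circ u_\gamma$, allowed by (C1), (C2) and (C4). In the sup norm on $\Theta$, it is compact by the Arzelà–Ascoli theorem. Since $\alpha>1$, convergence in $\mathcal T$ implies uniform convergence of $\nabla f$. Hence

$$\gamma=\int\partial_1f\,\nabla_zf\Big/\int(\partial_1f)^2$$

is continuous on $\mathcal T$. Write $E(Z\mid U)$ as a ratio of integrals over slices of $\Theta$. Dominated convergence then shows that $\rho$ is continuous on $\mathcal T$ as an element of $L^2$. By (C1) and (C4), $E\rho\rho^\top$ is positive definite. Compactness gives $cI\preceq\Sigma\preceq CI$.

**Necessity.** The construction in Part 2 above is valid for every $\tilde n\ge1$. If $\tilde n/n^{1/(2s)}\to0$ along a subsequence, it gives bounded divergence with $\sqrt n\theta\to\infty$. This excludes uniform root-$n$ consistency.

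Now suppose that $\tilde n=O(n^{1/(2s)})$ along a subsequence and that (6) holds uniformly. In Part 2 take $N=\lceil Hn^{1/(2s)}\rceil$, where $H$ is a large constant. Then $\sqrt n\theta\to\vartheta=4c_2^2H^{-s}$. By (A4) and Pinsker's inequality, the total variation distance between the hypotheses is at most $C\vartheta H^{-1/2}+o(1)$, with $C$ independent of $H$.

For each draw of the signs, the first coordinate of the linear term in (6) has bounded summands and variance between two positive constants. By the Berry–Esseen theorem, the probabilities of $\{e_1^\top\hat\gamma>\theta/2\}$ under the two hypotheses differ by at least $c\vartheta-o(1)$. This is a contradiction for large $H$.

**Sufficiency.** Step 1 of the algorithm preserves either condition on $\tilde n$ and changes the right side of (6) by $o_p(1)$. We may thus assume $cn^{1/(2s)}\le\tilde n\le\sqrt n$. Fix a small $\tau>0$ and then a large $\lambda$. Limits are taken as $n\to\infty$ with these two numbers fixed, and are uniform over the class.

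*Step 1: weights.* Let $V$ be a smooth $(p-1)\times(p-1)$ matrix function, with columns $V_k$ and compact support in the interior of $\Theta$. Put

$$w_{V,t}=-\sum_{k=1}^{p-1}(\partial_{k+1}-t_k\partial_1)V_k.$$

For $(q,f)\in\mathcal T$ with index $\gamma$, the function $w_{V,\gamma}$ is orthogonal to every bounded function of $u_\gamma$. Integration by parts gives

$$\int w_{V,t}f=G_V(\gamma-t),\qquad G_V=-\int f\,\partial_1V=\int V\partial_1f=\int w_{V,\gamma}\,\rho^\top. \tag{A11}$$

The components of the functions $w_{V,\gamma}/q$ are dense in $\{\phi\in L^2(q):E(\phi\mid U)=0\}$. Indeed, any $\phi$ in this space that is orthogonal to them satisfies $(\partial_{k+1}-\gamma_k\partial_1)\phi=0$ distributionally for all $k$. The slices of $\Theta$ are convex, so $\phi$ is a function of $U$ and must vanish.

Each pair in $\mathcal T$ therefore admits a $V$ with

$$\|w_{V,\gamma}/q-\rho\|_2<\tau. \tag{A12}$$

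For fixed $V$, this is an open condition on the pair. By compactness and the Lebesgue number lemma, we can assign to each pair a matrix from a finite family, so that (A12) holds for all pairs within a fixed positive distance of it.

*Step 2: pilots.* Apply the algorithm to $\lceil M/\lambda\rceil$ blocks, call the result $d$, and set these blocks aside. Theorem 2.2 gives

$$\|d-\gamma_0\|=O_p\{n^{-1/2}+(n\tilde n)^{-1/3}\}=O_p(1/\tilde n).$$

Put $c_3=\min(\beta,1)/(8p)$ and $J=\lceil s/c_3\rceil$. Split each remaining block into a pilot sample and samples $I_1,\dots,I_J$, all of size $n'=\lfloor\tilde n/\lambda\rfloor$, and a remainder $I_0$.

Partition $\Theta$ into $\lfloor\tilde n^{1/(8p)}\rfloor^p$ equal cubes. From the pilot sample, estimate the averages of $q$ and $qf$ on each cube by sample means, truncating $Y$ at $\pm\tilde n^{1/8}$. The summands are bounded by $\tilde n^{1/4}$, and the truncation bias is $O(\tilde n^{-1/8})$. By Hoeffding's inequality and $M\le C\tilde n^{2s}$, all errors in all blocks are $O(\tilde n^{-1/8})$ with probability tending to one.

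From a finite $\tilde n^{-1}$-net of $\mathcal T$, choose the pair $(\hat q,\check f)$ whose cube averages are closest to these estimates in the maximum norm. On the same event, Hölder continuity gives

$$\|\hat q-q\|_\infty+\|\check f-f\|_\infty\le C\tilde n^{-c_3}.$$

Let $V$ be the matrix assigned to $(\hat q,\check f)$. Let $\check g$ be the link of $\check f$, and set $\hat f=\check g\circ u_d$.

We condition on all pilots, on this event and on $\|d-\gamma_0\|\le A/\tilde n$. The excluded probability can be made arbitrarily small by taking the constant $A$ large. For large $n$, (A12) holds in every block. The functions

$$\Delta=1-q/\hat q,\qquad F=f-\hat f$$

satisfy $\|\Delta\|_{C^\beta(\Theta)}\le C$, $\|\Delta\|_\infty\le C\tilde n^{-c_3}$ and $\|F\|_\infty=o(1)$. The last bound uses the continuity of the index on $\mathcal T$. Extend $\Delta$ and $F$ by zero outside $\Theta$.

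*Step 3: linear functionals within a block.* Put $h=\lambda^{p+1}/\tilde n$. Let $\mathcal K$ denote both the even kernel

$$\mathcal K(x)=K_h\{u_d(x)\}\prod_{k=1}^{p-1}K_{1/\lambda}(z_k)$$

and convolution with it. Then $\|\mathcal K\|_1\le C$ and $\|\mathcal K\|_2^2/n'\le C/\lambda$. For large $n$, its support has diameter $O(1/\lambda)$.

Let $w$ be a component of $\partial_1V$, or of $w_{V,t}$ with $t\in\Gamma$. Take $\lambda$ so large that $J+2$ convolutions keep its support inside $\Theta$. Define

$$\hat v_0=\mathcal Kw,\qquad \hat v_k=\mathcal K\hat v_{k-1}-\frac1{n'}\sum_{i\in I_k}\mathcal K(\cdot-X_i)\frac{\hat v_{k-1}(X_i)}{\hat q(X_i)},\qquad \hat v=\sum_{k=0}^J\hat v_k,$$

$$\hat\Lambda(w)=\int w\hat f+\frac1{|I_0|}\sum_{i\in I_0}\hat v(X_i)\frac{Y_i-\hat f(X_i)}{\hat q(X_i)}.$$

This statistic is linear in $w$. We claim that

$$\Big|E\hat\Lambda(w)-\int wf\Big|\le C_{\tau,\lambda,A}\,\tilde n^{-s}, \tag{A13}$$

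$$\tilde n\operatorname{Var}\Big\{\hat\Lambda(w)-\frac1{|I_0|}\sum_{i\in I_0}\frac{w(X_i)}{q(X_i)}\varepsilon_i\Big\}\le\frac{C_\tau}\lambda+o(1). \tag{A14}$$

For (A13), note that $E(\hat v_k\mid\hat v_{k-1})=\mathcal K\Delta\hat v_{k-1}$. Thus $E\hat v=\mathcal Kv$, where $v=\sum_{k=0}^J(\Delta\mathcal K)^kw$ is bounded in $C^\beta$. Since $\Delta\mathcal Kv=v-w+(\Delta\mathcal K)^{J+1}w$, the bias is

$$\langle\mathcal Kv,(1-\Delta)F\rangle-\langle w,F\rangle=\langle v,\mathcal KF-F\rangle-\langle(\Delta\mathcal K)^{J+1}w,F\rangle.$$

The last term is $O(\tilde n^{-s})$ by the choice of $J$.

On the support of $v$, we have $\mathcal Kf(x)=\int f(x-ye_1)\,\nu(dy)$. Here $\nu$ is the image of $K_h(y)\prod_kK_{1/\lambda}(\zeta_k)\,dy\,d\zeta$ under the map $(y,\zeta)\mapsto y+(\gamma_0-d)^\top\zeta$. Subtracting the unit mass at zero from $\nu$ gives a measure of bounded variation that annihilates polynomials of degree at most $s$. It is supported within $C_{\lambda,A}/\tilde n$ of zero.

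For each $z$, apply Lemma A.1 to $v$, a cutoff of $f$, and a smooth cutoff as the third factor. Here $s_*=s$, so $\langle v,\mathcal Kf-f\rangle=O(\tilde n^{-s})$. The same argument applies to $\hat f$, whose index is $d$. This proves (A13).

For (A14), the recursion gives

$$E\|\hat v_k\|_2^2\le C(\|\Delta\|_\infty^2+1/\lambda)\,E\|\hat v_{k-1}\|_2^2.$$

Also $\|\hat v_0-w\|_2\le C_\tau/\lambda$. Hence $E\|\hat v-w\|_2^2\le C_\tau/\lambda+o(1)$. Given $I_1,\dots,I_J$, the variance of the expression in (A14) is at most

$$C_\tau\tilde n^{-1}\big(\|\hat v-w\|_2^2+\|\Delta\|_\infty^2+\|\hat v\|_2^2\|F\|_\infty^2\big).$$

Its conditional mean is a constant plus $\langle\hat v,(1-\Delta)F\rangle$. When $I_k$ is revealed, the martingale increment of this quantity is

$$\langle\hat v_k-\mathcal K\Delta\hat v_{k-1},F_k\rangle,\qquad F_k=\sum_{l=0}^{J-k}(\Delta\mathcal K)^l\{(1-\Delta)F\}.$$

Up to sign, the increment is a centred average of $n'$ copies of $\hat v_{k-1}(X)\,\mathcal KF_k(X)/\hat q(X)$. Since $\|F_k\|_\infty=o(1)$, its variance is $o(1/\tilde n)$. This proves (A14).

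*Step 4: aggregation.* Restore the block subscripts, and let "avg" denote the average over the remaining blocks. Each block sends $\hat\Lambda_m(w_{V_m,0})$ and $\hat\Lambda_m(-\partial_1V_m)$, computed componentwise. Put

$$\hat G=\operatorname{avg}\hat\Lambda_m(-\partial_1V_m),\qquad \hat\gamma=\hat G^{-1}\operatorname{avg}\hat\Lambda_m(w_{V_m,0}),$$

with $\hat\gamma=0$ if $\hat G$ is singular. By (A11)–(A14), $\hat G=\Sigma+O(\tau+1/\lambda)+o_p(1)$. For small $\tau$ and large $\lambda$, it thus has a bounded inverse with probability tending to one. Since $w_{V,t}=w_{V,0}+(\partial_1V)t$, linearity gives

$$\hat G(\hat\gamma-\gamma_0)=\operatorname{avg}\hat\Lambda_m(w_{V_m,\gamma_0}).$$

The terms on the right are conditionally independent. Each has mean $O(\tilde n^{-s})$ by (A11) and (A13). The observations outside the sets $I_0$ form a fraction $O(1/\lambda)$ of the data. Using (A12) and (A14), we conclude that $\sqrt n(\hat\gamma-\gamma_0)$ differs from the linear term in (6) by

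$$O_p(\tau+C_\tau\lambda^{-1/2})+O_p(\sqrt n\,\tilde n^{-s})+o_p(1),$$

where the implied constant in the first term does not depend on $\tau$ or $\lambda$.

If $\sqrt n\,\tilde n^{-s}$ is bounded, fixed $\tau$ and $\lambda$ give (i). If it tends to zero, take $\tau_j\to0$ and admissible $\lambda_j\to\infty$ with $C_{\tau_j}\lambda_j^{-1/2}\to0$. All bounds are uniform over the class, so letting $j$ increase sufficiently slowly with $n$ gives (6). This proves (ii). ∎
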